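# Path-Length Matrices of Phylogenies: The Four-Point Conjecture Is False, and Cuts and Tours Replace the Four-Point Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

A phylogeny is an unrooted binary tree whose leaves are $n$ given taxa. The *Balanced Minimum Evolution Problem* (BMEP) asks for a phylogeny that minimizes a function of the leaf-to-leaf path lengths, so exact approaches need a description of the matrices formed by these lengths. Catanzaro, Labbé, Pesenti and Salazar-González conjectured that a symmetric integer matrix is of this kind whenever it satisfies the Kraft equalities, an entropy identity called the third equality, and the ordinary four-point condition. In this article we show that the conjecture is false for every $n\ge 34467$, even under the triangular inequalities. We then show that it becomes true for every $n\ge3$ if all triples of taxa are required to have even perimeter. Finally, we prove a characterization that uses neither the four-point condition nor integrality. Among real symmetric matrices, the path-length matrices are exactly those that satisfy the Kraft equalities, the third equality, and two polynomially separable families of inequalities derived from the subtour relaxation of the traveling salesman problem. This yields an exact polynomial size integer model without quartet disjunctions, and an exact continuous model with linear constraints and a single bilinear inequality.

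**Keywords:** balanced minimum evolution, path-length matrices, Kraft equality, four-point condition, subtour elimination polytope, linear programming duality.

## 1 Introduction

Distance methods in molecular phylogenetics reconstruct the history of a set $\Gamma$ of $n\ge 3$ taxa from their pairwise dissimilarities $d_{ij}$. The history is represented by a *phylogeny*, i.e., a tree with leaf set $\Gamma$ whose internal vertices have degree three. Let $\tau_{ij}$ be the number of edges between taxa $i$ and $j$, and let $\Theta$ be the set of the *path-length matrices* $\tau$ of all phylogenies of $\Gamma$. The *Balanced Minimum Evolution Problem* (BMEP), which originates in Pauplin (2000), is

$$\min\Big\{\sum_{i<j}d_{ij}x_{ij}\ :\ x_{ij}=2^{1-\tau_{ij}},\ \tau\in\Theta\Big\}.\tag{1}$$

The criterion is statistically consistent (Desper and Gascuel, 2004), and the problem is $\mathcal{NP}$-hard (Fiorini and Joret, 2012).

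To solve (1) by mathematical programming, one has to express the condition $\tau\in\Theta$ by constraints. Catanzaro et al. (2012) singled out three properties of the matrices in $\Theta$, besides symmetry. These are the *Kraft equalities*, the *third equality*, and the *four-point condition*:

$$\sum_{j\ne i}x_{ij}=1\qquad\forall\, i\in\Gamma,\tag{2}$$

$$\sum_{i<j}\tau_{ij}x_{ij}=2n-3,\tag{3}$$

$$\tau_{ij}+\tau_{pq}\le\max\{\tau_{ip}+\tau_{jq},\ \tau_{iq}+\tau_{jp}\}\qquad\forall\text{ distinct } i,j,p,q\in\Gamma.\tag{4}$$

Their exact model also imposes (4) on the internal vertices. They reported that the conditions on the taxa alone were sufficient in experiments with up to 15 taxa, and proposed the following.

**Conjecture** (Catanzaro et al., 2012, Section 2). *A symmetric integer matrix that satisfies (2), (3) and (4) belongs to $\Theta$.*

Later work changed the hypotheses in two directions. Catanzaro, Pesenti and Wolsey (2020) and Catanzaro et al. (2025) characterized $\Theta$ by means of the *strong* four-point condition, which requires two of the three sums in (4) to be equal and to exceed the remaining one by at least two. The resulting integer model chooses among the three alternatives with binary quartet variables.

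Catanzaro et al. (2024) instead dropped the four-point condition, and showed that a reduced system of known conditions suffices for $n\le 11$. They also gave a different linear characterization, based on topological properties of phylogenies. The system without the four-point condition fails at $n=12$ (Catanzaro et al., 2025; see also Chindelevitch et al., 2026). To the best of our knowledge, the conjecture itself has remained open.

In this article we settle the conjecture and identify what is missing from it.

- In Section 3 we construct counterexamples for all $n\ge 34467$ (Theorem 1). They rest on a tree with 522 taxa and half-integer edge lengths, for which the left-hand side of (3) is *smaller* than it is for a phylogeny.
- In Section 4 we prove the conjecture under the additional assumption that $\tau_{ij}+\tau_{jk}+\tau_{ik}$ is always even (Theorem 2).
- In Section 5 we remove both integrality and the four-point condition (Theorem 3). A real matrix $\tau$ belongs to $\Theta$ if and only if $2x$ is an optimal solution, of value $4n-6$, to the subtour relaxation of the traveling salesman problem with costs $\tau$. The third equality acts here as a complementarity condition, and the tree is read from the dual solution.

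In Section 6 we translate Theorem 3 into two exact formulations of the BMEP.

## 2 Notation and Properties of Additive Matrices

By a *matrix* we mean a real symmetric matrix on $\Gamma$ with zero diagonal, viewed as a vector indexed by the unordered pairs of taxa. We write $\langle a,b\rangle=\sum_{i<j}a_{ij}b_{ij}$. For a matrix $\tau$, the letter $x$ always denotes the vector $x_{ij}=2^{1-\tau_{ij}}$.

For $\emptyset\ne S\subsetneq\Gamma$ we put $y(\delta(S))=\sum_{i\in S,\,j\notin S}y_{ij}$, and we call $\{S,\Gamma\setminus S\}$ a *split*. Two splits *cross* if each side of one meets each side of the other. An edge $e$ of a tree with leaf set $\Gamma$ induces a split, and $S_e$ denotes one of its sides.

Consider the polytope

$$P=\{y\ge 0:\ y(\delta(\{i\}))=1\ \ \forall\, i\in\Gamma,\quad y(\delta(S))\ge 1\ \ \forall\ \emptyset\ne S\subsetneq\Gamma\},$$

and let $\lambda(\tau)=\min\{\langle\tau,y\rangle:y\in P\}$. The polytope $2P$ is the subtour relaxation of Dantzig et al. (1954). Besides (2)–(4), we shall use the following conditions:

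$$\tau_{ik}+\tau_{kj}\ge\tau_{ij}+2\qquad\forall\text{ distinct }i,j,k\in\Gamma,\tag{5}$$

$$\tau_{ij}+\tau_{jk}+\tau_{ik}\in2\mathbb Z\qquad\forall\text{ distinct }i,j,k\in\Gamma,\tag{6}$$

$$x(\delta(S))\ge1\qquad\forall\ \emptyset\ne S\subsetneq\Gamma,\tag{7}$$

$$\langle\tau,y\rangle\ge 2n-3\qquad\forall\, y\in P.\tag{8}$$

We call them the *triangular inequalities*, the *parity condition*, the *cut inequalities* and the *tour inequalities*. The cut inequalities are known (Forcey et al., 2017; Catanzaro, Pesenti and Wolsey, 2020). When $2y$ is a Hamiltonian circuit, (8) says that the circuit has length at least $4n-6$, as observed by Catanzaro et al. (2012). Our argument needs (8) for all points of $P$.

**Definition 1.** *A* weighted tree *is a tree with leaf set $\Gamma$ and real edge lengths $\ell_e$ that are nonnegative on the internal edges. Pendant edges may have any sign. A matrix is* additive *if its entries are the path sums of a weighted tree.*

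By resolving vertices with edges of length zero, an additive matrix can always be represented on a phylogeny. By contracting edges, it can also be represented on a *reduced* tree, in which internal edges have positive length and internal vertices have degree at least three.

**Proposition 1.** (Buneman, 1971, 1974) *A matrix satisfies (4) if and only if it is additive. Every family of pairwise non-crossing splits is contained in the set of splits of some phylogeny.*

The first statement is usually given for metrics. To obtain the form above, add a large constant to all off-diagonal entries, apply the usual statement, and subtract half of the constant from each pendant edge.

**Proposition 2.** (Semple and Steel, 2004) *Let $T$ be a tree with leaf set $\Gamma$ whose internal vertices $v$ have degrees $d_v\ge3$. Let $x^T_{ij}$ be the product of $1/(d_v-1)$ over the internal vertices between $i$ and $j$. Then $2x^T$ is a convex combination of Hamiltonian circuits on $\Gamma$, each of which crosses every split of $T$ exactly twice. In particular, $x^T\in P$ and $x^T(\delta(S_e))=1$ for every edge $e$.*

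If $T$ is a phylogeny with path-length matrix $\tau^T$, then $x^T_{ij}=2^{1-\tau^T_{ij}}$.

**Proposition 3.** *Let $\tau$ be additive, with lengths $\ell_e$ on a tree $T$ as in Proposition 2. Then $\lambda(\tau)=\langle\tau,x^T\rangle=\sum_e\ell_e$.*

*Proof.* For any vector $y$,

$$\langle\tau,y\rangle=\sum_e\ell_e\,y(\delta(S_e)).\tag{9}$$

If $y\in P$, then $y(\delta(S_e))=1$ on the pendant edges. On the internal edges, $y(\delta(S_e))\ge1$ and $\ell_e\ge0$. So (9) is at least $\sum_e\ell_e$, and $x^T$ attains this value. □

A phylogeny has $2n-3$ edges, so its path-length matrix satisfies (2), (3), (7) and (8). It clearly satisfies (4), (5) and (6) as well.

For a matrix that satisfies (2) we have $\sum_{i<j}x_{ij}=n/2$, and we define its *excess* as

$$\operatorname{ex}(\tau)=\langle\tau,x\rangle-(2n-3)=3+\sum_{i<j}(\tau_{ij}-4)x_{ij}.\tag{10}$$

The third equality says that the excess is zero. Note that (2) gives $x_{ij}<1$, so $\tau_{ij}\ge2$ if $\tau$ is an integer matrix.

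**Definition 2.** *Let $\tau'$ and $\tau''$ be matrices on disjoint sets $\Gamma'\ni a$ and $\Gamma''\ni b$. Their* gluing *at $a$ and $b$ is the matrix $\tau$ on $(\Gamma'\setminus\{a\})\cup(\Gamma''\setminus\{b\})$ that agrees with $\tau'$ and $\tau''$ within the two parts, and has $\tau_{ij}=\tau'_{ia}+\tau''_{bj}-1$ between them.*

**Proposition 4.** *If $\tau'$ and $\tau''$ satisfy (2), then so does their gluing $\tau$, and $\operatorname{ex}(\tau)=\operatorname{ex}(\tau')+\operatorname{ex}(\tau'')$.*

*Proof.* Between the two parts we have $x_{ij}=x'_{ia}x''_{bj}$. Summing over $j$ gives $x'_{ia}$, and summing over $i$ gives $x''_{bj}$. This proves (2), and also

$$\langle\tau,x\rangle=\langle\tau',x'\rangle+\langle\tau'',x''\rangle-1.$$

Since $n=n'+n''-2$, we have $2n-3=(2n'-3)+(2n''-3)-1$. □

On weighted trees, gluing merges the pendant edges of $a$ and $b$ into one edge of length $\ell_a+\ell_b-1$. Hence it preserves additivity when $\ell_a+\ell_b\ge1$, and the gluing of two phylogenies is a phylogeny.

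## 3 A Counterexample to the Conjecture

The matrix on five taxa with all entries equal to 3 satisfies (2) and (4) and has excess $1/2$ (Catanzaro et al., 2012). It is represented by the *5-star* with pendant edges of length $3/2$. In view of Proposition 4, we look for an integer additive matrix that satisfies (2) and has negative excess.

### 3.1 Building Trees that Satisfy the Kraft Equalities

A *branch* $B$ is a rooted tree with positive edge lengths whose leaves are taxa. A single taxon is also a branch. Let $h_i$ be the distance from the root to taxon $i$, and call $m=\sum_{i\in B}2^{-h_i}$ the *mass* of $B$.

**Definition 3.** *A branch $B$ has* demand *$t\ge0$ if*

$$\sum_{j\in B\setminus\{i\}}x_{ij}+2^{1-h_i}\,t=1\qquad\forall\, i\in B.\tag{11}$$

*In this case its* flow *is $F=2mt$ and its* ratio *is $\rho=t/m$.*

Thus $t$ is the mass that the rest of the tree must supply at the root, and a branch with demand zero satisfies (2). A single taxon has $(m,t)=(1,1/2)$.

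**Proposition 5.** *Let $B_1,\dots,B_k$ have masses $m_a$ and demands $t_a$. Hang them from a new root by edges of lengths $\ell_1,\dots,\ell_k$, and put*

$$(m_a',t_a')=(2^{-\ell_a}m_a,\ 2^{\ell_a}t_a).$$

*Suppose that $m_a'+t_a'$ has the same value $\mu$ for all $a$, and that $\mu\ge\sum_a m'_a$. Then the new branch has mass $m=\sum_am_a'$ and demand $t=\mu-m$.*

*Proof.* Let $i\in B_a$ have depth $h_i$ in the new branch. The taxa outside $B_a$ contribute $2^{1-h_i}(m-m_a')$ to the left-hand side of (11). Together with the term $2^{1-h_i}t$, this gives $2^{1-h_i}t_a'=2^{1-(h_i-\ell_a)}t_a$, which is the demand term of $i$ in $B_a$. □

To keep track of the excess, we assign the *cost* $\sigma=-2$ to a single taxon, and the cost

$$\sigma=\sum_{a=1}^k(\sigma_a+\ell_aF_a)\tag{12}$$

to a branch built as in Proposition 5.

Suppose that repeated use of Proposition 5 ends in a tree with demand zero. Comparing (11) with (2) and summing over $i\in B$ shows that $x(\delta(B))=F$ for each branch $B$ used along the way. By (9), the cost of the final tree is $\langle\tau,x\rangle-2n$. Therefore

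$$\operatorname{ex}(\tau)=\sigma+3.\tag{13}$$

We write $k\times(B,\ell)$ for the branch made of $k$ copies of $B$ hung by edges of length $\ell$. Put $r=4^{\ell}\rho$. If $r\ge k-1$, Proposition 5 applies and gives

$$F'=kF\,\frac{r-k+1}{r},\qquad\rho'=\frac{r-k+1}{k},\qquad\sigma'=k(\sigma+\ell F).\tag{14}$$

### 3.2 A Tree of Negative Excess

**Proposition 6.** *There is an integer additive matrix on 522 taxa that satisfies (2) and has excess $-11/128$. It is represented by a tree in which 18 pendant edges have length $1/2$ and all other pendant edges have length $3/2$.*

*Proof.* We build the branches listed in Table 1.

| Branch | Construction | Taxa | $F$ | $\rho$ | $\sigma$ |
|---|---|---|---|---|---|
| $L$ | single taxon | 1 | $1$ | $1/2$ | $-2$ |
| $Q_0$ | $3\times(L,\frac32)$ | 3 | $3/2$ | $2/3$ | $-3/2$ |
| $Q_1$ | $2\times(Q_0,\frac12)$ | 6 | $3/4$ | $1/6$ | $-3/2$ |
| $Q_k$, $2\le k\le5$ | $2\times(Q_{k-1},\frac32)$ | $3\cdot2^k$ | $3\cdot2^{-k-1}$ | $1/6$ | $-3\cdot2^{-k}$ |
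| $A_k$, $k=1,4$ | $2\times(Q_k,2)$ | $6\cdot 2^k$ | $15\cdot2^{-k-3}$ | $5/6$ | $0$ |
| $C$ | $2\times(Q_5,\frac52)$ | 192 | $39/512$ | $13/6$ | $3/64$ |
| $R_0$ | $(A_1,\frac12),\ (L,\frac12)$ | 13 | $7/16$ | $1/7$ | $-33/32$ |
| $R_1$ | $2\times(R_0,\frac32)$ | 26 | $7/64$ | $1/14$ | $-3/4$ |
| $R_2$ | $2\times(R_1,3)$ | 52 | $175/1024$ | $25/14$ | $-27/32$ |
| $R_3$ | $4\times(R_2,\frac12)$ | 208 | $7/64$ | $1/7$ | $-1553/512$ |
| $R_4$ | $(R_1,\frac52),\ (R_3,2)$ | 234 | $63/512$ | $9/14$ | $-1685/512$ |
| $K$ | $(R_4,\frac12),\ (A_4,\frac12),\ (C,\frac12)$ | 522 | $0$ | $0$ | $-395/128$ |

Table 1: Construction of the tree $K$. A pair $(B,\ell)$ denotes a copy of $B$ hung from the new root by an edge of length $\ell$.

After the first row, all rows except $R_0$, $R_4$ and $K$ follow from (14). For these three we check the hypothesis of Proposition 5. The pair $(m',t')$ of a hung branch is determined by $2m't'=F$ and $t'/m'=4^\ell\rho$.

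- For $R_0$, the pairs are $(3,5)/\sqrt{32}$ and $(4,4)/\sqrt{32}$. Hence $(m,t)=(7,1)/\sqrt{32}$, and $\sigma=\frac{15}{32}-2+\frac12$.
- For $R_4$, both pairs are $(7,16)/\sqrt{2048}$. Hence $(m,t)=(14,9)/\sqrt{2048}$, and $\sigma=-\frac34-\frac{1553}{512}+\frac92\cdot\frac7{64}$.
- For $K$, the pairs are $(7,9)/32$, $(6,10)/32$ and $(3,13)/32$. Each has sum $16/32$, and $7+6+3=16$, so the demand is zero. The cost is
$$\sigma=\frac{-1685+0+24}{512}+\frac12\cdot\frac{63+60+39}{512}=-\frac{395}{128}.$$

Thus $K$ satisfies (2), and by (13) its excess is $-11/128$.

It remains to check integrality. In $K$, the taxa of $A_4$ have depth 9, those of $C$ have depth 11, and those of $R_4$ have depth 5, 8, 9 or 12. Every vertex has a depth in $\frac12\mathbb Z$. If $v$ is the last common ancestor of $i$ and $j$, then $\tau_{ij}=h_i+h_j-2h_v$ is an integer.

The pendant edges of length $1/2$ are those created in the 18 copies of $R_0$. □

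The decisive step is $R_0$. The branches $Q_k$ have vanishing flow, but their cost also tends to zero. The single taxon added in $R_0$ absorbs most of the demand of $A_1$, and this leads to branches with small flow and markedly negative cost. The branches $A_4$ and $C$ serve to close the tree.

**Theorem 1.** *For every $n\ge34467$ there is a symmetric integer matrix on $n$ taxa that satisfies (2), (3), (4) and (5) and does not belong to $\Theta$.*

*Proof.* Let $Y$ be the phylogeny on three taxa. Gluing a copy of $Y$ adds one taxon and leaves the excess unchanged.

Glue a copy of $Y$ to $K$ at each of the 18 taxa whose pendant edge has length $1/2$. The result $K'$ is a weighted tree with 540 taxa and excess $-11/128$, in which all pendant edges have length at least 1.

Now glue together, one at a time, 64 copies of $K'$ and 11 copies of the 5-star. The resulting tree has

$$2+64\cdot538+11\cdot3=34467$$

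taxa. By Proposition 4 it satisfies (2), and its excess is

$$-64\cdot\frac{11}{128}+\frac{11}{2}=0.$$

Further copies of $Y$ give every larger $n$. The matrix is integer and additive, so (4) holds. It satisfies (5) because $\tau_{ik}+\tau_{kj}-\tau_{ij}$ is at least twice the length of the pendant edge of $k$.

We may perform all gluings away from one fixed copy of $Q_0$. Its three taxa then have pairwise distance 3. This violates (6), so the matrix is not in $\Theta$. □

## 4 The Conjecture under the Parity Condition

The matrices of Theorem 1 contain triples of odd perimeter. We now show that every counterexample does.

**Theorem 2.** *Let $\tau$ be a symmetric integer matrix on $n\ge3$ taxa that satisfies (2), (4) and (6). Then either $\tau\in\Theta$ or $\operatorname{ex}(\tau)\ge3$. In particular, conditions (2), (3), (4) and (6) characterize $\Theta$ among the integer matrices.*

The bound 3 is attained by the matrix on nine taxa with all entries equal to 4.

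Throughout this section $\tau$ is as in Theorem 2, and $T$ is its reduced tree. Let $h(v,i)$ be the path sum from an internal vertex $v$ to a taxon $i$. If $i$, $j$ and $k$ lie in three different components of $T-v$, then

$$h(v,i)=\tfrac12(\tau_{ij}+\tau_{ik}-\tau_{jk}),$$

which is an integer by (6). So all edge lengths are integers, and internal edges have length at least 1.

We say that $v$ *carries* the taxa adjacent to it, and we put $\mu_v=\sum_{i\in\Gamma}2^{-h(v,i)}$. If $v$ carries a taxon whose pendant edge has length $p$, the Kraft equality of that taxon reads

$$\mu_v=2^{-p}+2^{p-1}.\tag{15}$$

**Definition 4.** *A set $S\subset\Gamma$ with $2\le|S|\le n-2$ is a* separator *if $x(\delta(S))=1$ and, for some internal vertex $v$, the set $S$ consists of the taxa of some of the components of $T-v$. A taxon is* short *if its pendant edge has length at most 1.*

**Proposition 7.** *If there is a separator, then $\tau$ is the gluing of two matrices on fewer taxa that satisfy the hypotheses of Theorem 2.*

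*Proof.* Let $S$ and $v$ be as in Definition 4, and put

$$a=\sum_{i\in S}2^{-h(v,i)},\qquad b=\sum_{j\notin S}2^{-h(v,j)}.$$

Then $2ab=x(\delta(S))=1$. Both $a$ and $b$ are dyadic rationals, so $a=2^{-\alpha}$ and $b=2^{-\beta}$ for integers $\alpha,\beta$ with $\alpha+\beta=1$.

Obtain $\tau'$ by replacing the components outside $S$ with one new taxon, attached to $v$ by an edge of length $\beta$. Obtain $\tau''$ by replacing the components inside $S$ with one new taxon, attached to $v$ by an edge of length $\alpha$.

Both matrices come from weighted trees with integer lengths, so they satisfy (4) and (6). The Kraft sums of the old taxa are unchanged, and those of the new taxa equal $2ab=1$. Each matrix has between 3 and $n-1$ taxa. Since $\alpha+\beta=1$, their gluing at the new taxa is $\tau$. □

**Proposition 8.** *Suppose that $n\ge4$ and that there is no separator. Then:*

1. *Two taxa carried by the same vertex have pendant edges of the same length, and this length is at least 2.*
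2. *If $v$ carries a short taxon, then no internal vertex adjacent to $v$ carries a taxon.*

*Proof.* 1. Let the taxa be $i$ and $j$, with pendant lengths $p$ and $q$. By (15), either $q=p$ or $q=1-p$. Since $p+q=\tau_{ij}\ge2$, we get $q=p\ge1$. If $p=1$, then $x(\delta(\{i,j\}))=2-2x_{ij}=1$, and $\{i,j\}$ is a separator.

2. Let $p\le1$ be the pendant length of the short taxon. Suppose that an adjacent internal vertex $w$ carries a taxon with pendant length $q$. Let $\ell\ge1$ be the length of the edge $vw$, put $N=4^\ell$, and let $b$ be the sum of $2^{-h(v,j)}$ over the taxa $j$ on the side of $w$. Since $v$ has degree at least three, (15) gives

$$0<b<2^{p-1}.\tag{16}$$

We have $\mu_w=2^{\ell}b+2^{-\ell}(\mu_v-b)$. Using (15) at both vertices, we obtain

$$(N-1)\,b=2^{\ell-q}+2^{\ell+q-1}-2^{-p}-2^{p-1}.\tag{17}$$

The number $b$ is a dyadic rational, and 2 is invertible modulo $N-1$. Hence

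$$2^{\ell-q}+2^{\ell+q-1}\equiv2^{-p}+2^{p-1}\pmod{2^{2\ell}-1}.$$

Reduce the four exponents modulo $2\ell$. On each side the two exponents have opposite parity, so they remain distinct. Both sides then become integers between 1 and $N-1$. These integers must be equal, so they have the same binary digits.

Consequently, one of $\ell-q$ and $\ell+q-1$ equals $p-1-2\ell k$ for some integer $k$. Their sum is $2\ell-1$, so the other equals $-p+2\ell(k+1)$. Substituting in (17) gives

$$(N-1)(2^{p-1}-b)=(N^{k+1}-1)\,(2^{p-1}N^{-k}-2^{-p}).\tag{18}$$

By (16), this number lies strictly between 0 and $(N-1)2^{p-1}$. We distinguish three cases.

- If $k=-1$, the right-hand side is zero, which is impossible.
- If $k\le-2$, both factors must be negative. The first has absolute value at least $1-1/N$. The second is a difference of two distinct powers of two, so its absolute value is at least the smaller one, namely $2^{p-1}N^{-k}\ge2^{p-1}N^2$. The product is then too large.
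- If $k\ge0$, both factors must be positive, so $2^{2p-1}>N^k$. This forces $p=1$ and $k=0$. Then $\mu_v=3/2$, and (18) gives $b=1/2$. The split of the edge $vw$ has $x(\delta(S))=2b(\mu_v-b)=1$, so it gives a separator.

Each case is a contradiction. □

*Proof of Theorem 2.* We use induction on $n$. For $n=3$, (2) forces all entries of $\tau$ to equal 2, so $\tau\in\Theta$. If there is a separator, the claim follows from Propositions 7 and 4 and the induction hypothesis.

Assume therefore that $n\ge4$ and that there is no separator. By (10), it suffices to prove

$$\sum_{i<j}(\tau_{ij}-4)x_{ij}\ge0.\tag{19}$$

Let $s$ be the number of short taxa. If $s=0$, all entries of $\tau$ are at least 4 and (19) holds. So let $s\ge1$.

Let $T^\circ$ be the tree formed by the internal vertices of $T$. We call its leaves *tips* and denote their number by $c$. By Proposition 8, a vertex that carries a short taxon carries no other taxon. Such a vertex has degree at least two in $T^\circ$, and all its neighbors in $T^\circ$ have degree at least three there. In particular, $T^\circ$ has at least three vertices, so different tips are incident to different edges of $T^\circ$. We call these the *tip edges*.

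Root $T^\circ$ at a tip, and assign to each vertex carrying a short taxon one of its children. This gives $s$ distinct vertices of degree at least three. A tree with $c$ leaves has at most $c-2$ such vertices, so

$$s\le c-2.\tag{20}$$

A tip carries $k\ge2$ taxa with a common pendant length $p\ge2$. With $D=2^{2p-1}\ge8$, the split of its tip edge has

$$x(\delta(S))=k\Big(1-\frac{k-1}{D}\Big)=\frac{k(D+1-k)}{D}.$$

This value is positive and, as there is no separator, different from 1. Hence $2\le k\le D-1$, and the value is at least $2(D-1)/D\ge7/4$. If $\nu_{ij}$ denotes the number of tip edges between $i$ and $j$, it follows that

$$\sum_{i<j}\nu_{ij}x_{ij}\ge\tfrac74\,c.\tag{21}$$

If neither $i$ nor $j$ is short, then $\tau_{ij}\ge4+\nu_{ij}$. For a short taxon $i$ we claim that

$$\sum_{j\ne i}\max\{0,\ 4+\nu_{ij}-\tau_{ij}\}\,x_{ij}\le\tfrac74.\tag{22}$$

Taxon $i$ is not carried by a tip. So $\nu_{ij}=1$ if $j$ is carried by a tip, and $\nu_{ij}=0$ otherwise. In the first case $j$ has a sibling at the same distance from $i$, and (2) excludes $\tau_{ij}=2$. Thus every coefficient in (22) is 0, 1 or 2, and it equals 2 only if $x_{ij}\in\{1/4,1/2\}$.

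By (20) there are at least three tips, so $n\ge7$. The entries $x_{ij}\in\{1/4,1/2\}$ therefore cannot exhaust row $i$, and their sum is at most $3/4$. The left-hand side of (22) is then at most $1+3/4$, as claimed.

Combining (20), (21) and (22), we get

$$\sum_{i<j}(\tau_{ij}-4)x_{ij}\ \ge\ \tfrac74(c-s)\ >\ 0.\qquad\square$$

## 5 A Characterization without the Four-Point Condition

The matrices of Theorem 1 have a second defect: a copy of $Q_1$ has flow $3/4$, which violates (7). We now show that the cut inequalities also repair the conjecture, and that they make integrality unnecessary. Together with the tour inequalities, they make the four-point condition unnecessary as well.

**Proposition 9.** *Let $\tau$ be additive, with $\sum_{i<j}x_{ij}\le n/2$. Then $\lambda(\tau)\ge2n-3$, with equality if and only if $\tau\in\Theta$.*

*Proof.* Represent $\tau$ on a phylogeny $T$. For every real $u$ we have $u\ln2\ge1-2^{-u}$, with equality only at $u=0$. By Proposition 3,

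$$\big(\lambda(\tau)-(2n-3)\big)\ln2=\sum_{i<j}x^T_{ij}(\tau_{ij}-\tau^T_{ij})\ln 2\ \ge\ \sum_{i<j}(x^T_{ij}-x_{ij})\ \ge\ 0.$$

Equality forces $\tau=\tau^T$. The converse follows from Proposition 3. □

This is Gibbs' inequality. The entropic reading of the third equality is due to Catanzaro, Frohn and Pesenti (2020). Chindelevitch et al. (2026, Theorem 1) use the same inequality to show that the split equalities of a *given* phylogeny, together with an entropy bound, determine its vector $x^T$. In our setting no tree is given. The next proposition produces one, by the classical uncrossing argument for the subtour relaxation (see Cornuéjols et al., 1985).

**Proposition 10.** *Let $\tau$ be any matrix. Suppose that $\langle\tau,\cdot\rangle$ attains its minimum over $P$ at a point $y$ with all entries positive. Then $\tau$ is additive, and it has a reduced tree with $y(\delta(S_e))=1$ for every edge $e$.*

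*Proof.* Take an optimal dual solution. It consists of free multipliers $\pi_i$ for the equalities, and multipliers $z_S\ge0$ for the splits with at least two taxa on each side. As $y>0$, complementary slackness makes every dual constraint tight:

$$\tau_{ij}=\pi_i+\pi_j+\sum_{S\text{ separating }i\text{ and }j}z_S\qquad\forall\, i\ne j.\tag{23}$$

Moreover, $z_S>0$ implies $y(\delta(S))=1$.

Suppose that two splits with $y(\delta(A))=y(\delta(B))=1$ cross. Then

$$2=y(\delta(A\cap B))+y(\delta(A\cup B))+2\sum_{i\in A\setminus B}\ \sum_{j\in B\setminus A}y_{ij}>2,$$

which is absurd. By Proposition 1, the splits with $z_S>0$ are therefore splits of one phylogeny.

Give the corresponding edges the lengths $z_S$, give the pendant edges the lengths $\pi_i$, and contract the remaining edges. By (23), this tree represents $\tau$. □

**Proposition 11.** *Let $\tau$ satisfy (8), and let $y\in P$ satisfy $y\ge x$ and $\langle\tau,y\rangle\le2n-3$. Then $\tau\in\Theta$ and $y=x$.*

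*Proof.* By (8), the point $y$ minimizes $\langle\tau,\cdot\rangle$ over $P$, and $\lambda(\tau)=2n-3$. Since $y\ge x>0$, Proposition 10 shows that $\tau$ is additive.

Furthermore, $\sum_{i<j}x_{ij}\le\sum_{i<j}y_{ij}=n/2$, so Proposition 9 gives $\tau\in\Theta$. The entries of $x$ then sum to $n/2$ as well, whence $y=x$. □

**Theorem 3.** *Let $\tau$ be a real symmetric matrix on $n\ge3$ taxa that satisfies the Kraft equalities (2). The following statements are equivalent:*

1. *$\tau\in\Theta$.*
2. *$\tau$ satisfies the third equality (3), the cut inequalities (7), and the tour inequalities (8).*
3. *$\tau$ satisfies the third equality (3), the cut inequalities (7), and the four-point condition (4).*
4. *$\tau$ satisfies the four-point condition (4), and some Hamiltonian circuit on $\Gamma$ has length at most $4n-6$.*

*Proof.* By Section 2, statement 1 implies statements 2 and 3. It implies statement 4 because each circuit in Proposition 2 has length $2(2n-3)$.

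If statement 2 holds, then $x\in P$, and Proposition 11 with $y=x$ gives statement 1.

If $\tau$ satisfies (4), then Propositions 1 and 9 give $\lambda(\tau)\ge2n-3$, which is (8). So statement 3 implies statement 2.

Under statement 4, half the incidence vector of the circuit lies in $P$, so $\lambda(\tau)\le2n-3$. Proposition 9 then gives statement 1. □

None of the three conditions in statement 2 can be omitted, even for integer matrices.

- *Without (7).* The matrices of Theorem 1 satisfy (2) and (3), and they satisfy (8) by Proposition 9.
- *Without (3).* The 5-star satisfies (2), (7) and (8).
- *Without (8).* On six taxa, put $\tau_{12}=\tau_{34}=2$, $\tau_{15}=\tau_{35}=\tau_{26}=\tau_{46}=\tau_{56}=3$ and $\tau_{16}=\tau_{36}=\tau_{25}=\tau_{45}=4$, and let the other four entries equal 5. Then (2) and (3) hold. Each pair has weight at most $1/2$ and each triple has total weight at most 1, which gives (7). The matrix is not in $\Theta$, since $\tau_{12}=2$ and $\tau_{15}\ne\tau_{25}$.

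Gluing a three-taxon phylogeny at each taxon of the last matrix gives a 12-taxon matrix of the kind found by Catanzaro et al. (2025), and we claim no novelty for it.

The following proposition separates the two ingredients of Theorem 3. Optimality in the subtour relaxation already forces a tree, and the value $2n-3$ only selects the degree three.

**Proposition 12.** *Let $\tau$ be a real matrix. The vector $x$ belongs to $P$ and minimizes $\langle\tau,\cdot\rangle$ over $P$ if and only if $x=x^T$ for a tree $T$ whose internal vertices have degree at least three.*

*Proof.* Suppose that $x$ is a minimizer, and let $T$ be the reduced tree given by Proposition 10. At an internal vertex $v$, let $m_1,\dots,m_{d_v}$ be the sums of $2^{-h(v,i)}$ over the components of $T-v$, and let $\mu$ be their total. Every edge has $x(\delta(S_e))=1$, so $2m_a(\mu-m_a)=1$ for all $a$.

For $a\ne b$ we get $(m_a-m_b)(\mu-m_a-m_b)=0$. The second factor is positive because $d_v\ge3$. Hence all $m_a$ equal $(2(d_v-1))^{-1/2}$.

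It follows that $2^{\ell_e}=\sqrt{2(d_v-1)}$ for a pendant edge at $v$. Comparing the sums at the two ends of an internal edge $uv$ gives $2^{\ell_e}=\sqrt{(d_u-1)(d_v-1)}$. Multiplying along paths, we obtain $x=x^T$.

Conversely, if $x=x^T$, then $\tau$ is additive on $T$ with these lengths, and Propositions 2 and 3 apply. □

## 6 Two Formulations for the BMEP

Let $n\ge4$. As in Catanzaro et al. (2012), consider binary variables $z_{ij}^k$, for $k=2,\dots,n-1$, that indicate whether $\tau_{ij}=k$. We use the abbreviations

$$\tau_{ij}=\sum_kk\,z_{ij}^k,\qquad x_{ij}=\sum_k2^{1-k}z^k_{ij}.$$

Conditions (7) and (8) are linear in these variables. The former can be separated by a minimum cut computation, and the latter by solving the subtour relaxation with costs $\tau$.

Both families also have compact forms. For (8) we dualize the separation problem, following Martin (1991). Fix a taxon $o$, and let $q$ range over $\Gamma\setminus\{o\}$. We write $[\,\cdot\,]$ for the indicator of a statement.

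**Formulation 1.** *Path-Length-Cut-Tour (PLCT)*

$$
\begin{aligned}
\min\quad&\sum_{i<j}d_{ij}x_{ij}\\
\text{s.t.}\quad&\sum_kz_{ij}^k=1&&\forall\, i<j&&\text{(24a)}\\
&\sum_{j\ne i}x_{ij}=1&&\forall\, i&&\text{(24b)}\\
&\sum_{i<j}\sum_kk\,2^{1-k}z_{ij}^k=2n-3&&&&\text{(24c)}\\
&\sum_{j\ne i}(f_{ij}^q-f_{ji}^q)=[i=o]-[i=q]&&\forall\, i,q&&\text{(24d)}\\
&f_{ij}^q+f_{ji}^q\le x_{ij}&&\forall\, i<j,\ q&&\text{(24e)}\\
&-w_{ij}^q\le p_i^q-p_j^q\le w_{ij}^q&&\forall\, i<j,\ q&&\text{(24f)}\\
&\pi_i+\pi_j+\sum_qw_{ij}^q\le\tau_{ij}&&\forall\, i<j&&\text{(24g)}\\
&\sum_i\pi_i+\sum_q(p_q^q-p_o^q)\ge2n-3&&&&\text{(24h)}\\
&z\text{ binary},\quad f,w\ge0,\quad p,\pi\text{ free}.
\end{aligned}
$$

Constraints (24a)–(24c) form the reduced model RPL4 at its root node, which Catanzaro et al. (2012) used only as a source of lower bounds. The remaining constraints add $O(n^3)$ rows and continuous variables. They introduce no integer variables and no big-$M$ coefficients.

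**Proposition 13.** *A binary vector $z$ extends to a feasible solution of PLCT if and only if it encodes the path-length matrix of a phylogeny.*

*Proof.* For binary $z$, constraints (24a)–(24c) say that $x=2^{1-\tau}$ and that (2) and (3) hold. By the max-flow min-cut theorem, (24d)–(24e) are solvable in $f$ if and only if (7) holds.

For the same reason, $\lambda(\tau)$ is the minimum of $\langle\tau,y\rangle$ over $y,f\ge0$ subject to (24b), (24d) and (24e), with $y$ in place of $x$. The dual of this linear program maximizes the left-hand side of (24h) subject to (24f) and (24g). So (24f)–(24h) are solvable if and only if (8) holds.

The statement now follows from Theorem 3. □

Since Theorem 3 does not assume integrality, the binary variables can be removed altogether at the price of one bilinear constraint.

**Formulation 2.** *Continuous PLCT*

$$
\begin{aligned}
\min\quad&\sum_{i<j}d_{ij}y_{ij}\\
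\text{s.t.}\quad&y\in P,\qquad\lambda(\tau)\ge2n-3&&&&\text{(25a)}\\
&2\le\tau_{ij}\le n-1&&\forall\, i<j&&\text{(25b)}\\
&y_{ij}\ge2^{-k}(k+2-\tau_{ij})&&\forall\, i<j,\ k=2,\dots,n-2&&\text{(25c)}\\
&\langle\tau,y\rangle\le2n-3.&&&&\text{(25d)}
\end{aligned}
$$

Here $\tau$ and $y$ are real variables, and (25a) is written with $O(n^3)$ linear constraints as in Formulation 1.

**Proposition 14.** *The feasible pairs $(\tau,y)$ of Formulation 2 are exactly the pairs $(\tau^T,x^T)$ of the phylogenies $T$ of $\Gamma$.*

*Proof.* The right-hand side of (25c) is the secant of the convex function $2^{1-\tau}$ through the points $k$ and $k+1$. At every integer this secant is at most the function, so each pair $(\tau^T,x^T)$ is feasible.

Conversely, by (25b), each $\tau_{ij}$ lies in an interval $[k,k+1]$ with $2\le k\le n-2$. On this interval the secant is at least the function. Hence $y\ge2^{1-\tau}$, and Proposition 11 applies. □

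## 7 Conclusion

The Kraft equalities, the third equality and the ordinary four-point condition do not characterize the path-length matrices of phylogenies. There are integer counterexamples for every $n\ge34467$. Every integer counterexample must contain both a triple of odd perimeter and a cut of weight below one, so excluding either feature restores the conjecture.

The cut inequalities lead further. Combined with the tour inequalities, they turn the third equality into an optimality condition for the subtour relaxation, and this condition yields both the tree structure and the integrality of the path lengths.

We have not determined the smallest number of taxa for which the conjecture fails, and we have made no attempt to minimize it. Nor have we tested the formulations of Section 6 numerically. Their exactness relies on the positivity of weights that may be as small as $2^{2-n}$, so an implementation will need care with tolerances. Whether the tour inequalities speed up current branch-and-cut algorithms remains to be seen.
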